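# Least Pulse Energy for Remnant Tracking of Preisach Hysteresis Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pulse energy needed to steer the remnant of a Preisach operator through a sequence of set-points. We assume that the weight lies between two positive constants and that the set-points stay away from saturation. When a pulse of amplitude $A$ costs $|A|^p$ with $p>1$, we determine the least cost of every sequence up to a constant factor. For $p=2$, a monotone sequence costs of the order of one plus the entropy of its increments. A ramp of $n$ levels thus costs order $\log n$, whereas iteration with full resets costs at least $n$, and the best input with a fixed number $k$ of negative amplitudes costs order $n^{1/(2k+1)}$. A causal controller with nested resets attains the optimal order. It tracks exactly if the weight is known, and to any prescribed accuracy if only its bounds are known. For $0<p<1$, no deterministic causal controller that tracks exactly stays within a constant factor of the optimum.

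**Index Terms.** Hysteresis, Preisach hysteresis operator, remnant control, input energy, competitive analysis.

## I. Introduction

Hysteresis allows an actuator to hold a displacement after its input has been removed. This displacement is called the remnant. It is exploited in shape memory piezoelectric actuators [1], programmable MEMS mirrors [2] and high-density deformable mirrors [3]. A standard model for such devices is the Preisach operator, for which we refer to [4], [5].

Iterative methods are available for reaching a single remnant value. Vasquez-Beltran, Jayawardhana and Peletier [6] correct the pulse amplitude in proportion to the remnant error. Keulen and Jayawardhana [7] precede each trial pulse by a reset of maximal amplitude. The remnant then becomes a fixed monotone function of the trial amplitude, to which they apply the Newton and secant methods. Both works are motivated by energy, since holding a remnant costs nothing. Changing the remnant does cost energy, and the method of [7] pays for at least one full reset per set-point, however small the change.

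In this paper, we determine how far this cost can be reduced, for weights between two positive constants and set-points away from saturation. Firstly, we prove a lower bound that holds even when the weight and all future set-points are known. Secondly, for the costs $\sum|A|^p$ with $p>1$, we match it up to a constant factor with a causal controller. For Lipschitz weights with known bounds, this controller uses, to leading order, no more remnant readings than the usual bound for the secant method. Thirdly, we show by examples that it is necessary to use unboundedly many reset amplitudes, and that our cost formula requires $p>1$. We know of no earlier bounds of this kind.

Several tools are borrowed. Confining the switching to a rectangle of the Preisach plane appears in [6, Prop. 3.3], and our innermost iteration is that of [7]. The nesting resembles a redundant counter [8], and the trade-off in $k$ resembles those of [9] for data structures. Jump counting is standard in harmonic analysis [10]. Comparison with a clairvoyant optimum follows [11], and our adversary for $p<1$ is inspired by the parking permit problem [12].

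Section II formulates the problem. Section III proves the lower bound, Section IV presents the controller, and Section V gives the examples.

## II. Preisach hysteresis operators and remnant tracking problem

### A. Preisach hysteresis operator

The relay $\mathcal R_{\alpha,\beta}$, $\alpha\ge\beta$, switches to $+1$ when the input exceeds $\alpha$ and to $-1$ when it falls below $\beta$. The Preisach operator with weight $w$ is
$$\mathcal P(u)=\iint_{\alpha\ge\beta}w(\alpha,\beta)\,\mathcal R_{\alpha,\beta}(u)\,d\alpha\,d\beta .$$
A *pulse* of amplitude $A\in[-1,1]$ moves the input monotonically from $0$ to $A$ and back. Thus the maximal amplitude of [7] is scaled to $1$. Any other excursion of one sign has the same effect on the remnant as the pulse with the same peak.

At zero input, only relays with $\alpha\ge0\ge\beta$ carry memory. We write $(a,b)=(\alpha,-\beta)$ and $Q_s=(0,s)^2$, and we ignore null sets. We assume that the pulses $+1,-1$ have been applied once before the start. After that, the memory relays outside $Q_1$ never switch.

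The state is the set $S\subset Q_1$ of relays at $+1$, and it is initially empty. For $A,B>0$, the pulses act by
$$+A:\ S\mapsto S\cup\{a<A\},\qquad -B:\ S\mapsto S\setminus\{b<B\},\tag{1}$$
where all sets are taken in $Q_1$. Up to an offset, the remnant is $\mu(S)$, where $d\mu=2w(a,-b)\,da\,db$. We scale the output so that $\mu(Q_1)=1$, and we assume throughout that
$$0<m\le 2w(a,-b)\le M\quad\text{on }Q_1 .\tag{2}$$
In particular, $m\le1\le M$. The positive $C^1$ weights of [7] satisfy (2).

### B. Remnant tracking problem

Fix $0<\delta\le1/4$. A *reference* is a sequence $r\in[\delta,1-\delta]^n$. In round $t$, finitely many pulses are applied, and they leave a remnant $y_t$. Tracking is *exact* if $y_t=r_t$ for all $t$. A controller is *causal* if it does not use later set-points in round $t$. It may read the remnant between pulses.

The cost of an input is
$$E_p=\sum_{\text{pulses}}|A|^p .$$
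For pulses of fixed shape and duration, $E_2$ is proportional to $\int u^2$. It is also proportional to the energy lost in driving a linear capacitor without charge recovery. The cost $E_1$ is half the total variation of the input.

Let $E_p^*(r)$ be the infimum of $E_p$ over all inputs that track $r$ exactly. These inputs may depend on $w$ and on the whole reference. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p,m,M,\delta$. Reaching $r_1$ takes a pulse of amplitude at least $\delta/M$, so
$$E_p^*(r)\gtrsim1 .\tag{3}$$

## III. Pulse energy and its lower bound

Let us first measure how much a reference moves at each scale. For $h>0$, let $K_r(h)$ be the largest number of pairs
$$t_1<t_1'\le t_2<t_2'\le\cdots\qquad\text{with}\qquad |r_{t_i'}-r_{t_i}|\ge h .$$
The function $K_r$ is nonincreasing. Define
$$J_p(r)=\int_0^1h^{p/2-1}K_r(h)\,dh .$$
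This quantity can often be read off from the increments $\Delta_t=|r_{t+1}-r_t|$.

**Proposition III.1.** *If $0<p<2$, then $J_p(r)\asymp\sum_t\Delta_t^{p/2}$. If $r$ is monotone and $H=\sum_t\Delta_t\ln(e/\Delta_t)$, with zero increments omitted, then $(H-1)/2\le J_2(r)\le H$.*

*Proof.* Put $F(h)=\sum_t\min(1,\Delta_t/h)$. The increments between the members of a counted pair contribute at least $1$ to $F(h)$. Hence
$$\#\{t:\Delta_t\ge h\}\le K_r(h)\le F(h).$$
Integration against $h^{p/2-1}$ gives the first claim.

For monotone $r$, group consecutive terms of $F(h)$, closing a group as soon as its sum reaches $1$. A closed group has sum below $2$, and $r$ moves by at least $h$ across it. The remaining terms sum to less than $1$. Thus $F(h)\le2K_r(h)+1$. The second claim follows since $\int_0^1F=H$. $\square$

Small pulses can produce a large change of remnant by switching a long thin strip of relays. However, such a strip can be used again only after a large pulse has restored it. This observation gives the lower bound.

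**Proposition III.2.** *Let $p>1$. Every input with remnants $y=(y_1,\dots,y_n)$ satisfies*
$$E_p\ \ge\ \frac{p-1}{2\,(2M)^{p/2}}\,J_p(y)-\frac1p .\tag{4}$$

*Proof.* Let $N^+(s)$ and $N^-(s)$ count the positive and negative pulses of size greater than $s$, and put $N=N^++N^-$. Then $E_p=\int_0^1ps^{p-1}N(s)\,ds$. By (1), the relay $(a,b)$ makes
$$\text{at most }1+N^-(b)\text{ upward switches and at most }N^+(a)\text{ downward switches.}\tag{5}$$

Fix $s\in(0,1)$ and take $K_y(2Ms^2)$ pairs as in the definition. A pair $(t,t')$ occupies the rounds $t+1,\dots,t'$, and these blocks of rounds are disjoint. At most $N(s)$ blocks contain a pulse of size greater than $s$.

In any other block, relays with $a,b>s$ do not switch. Relays in the strip $\{a<s<b\}$ can only switch up, and those in $\{b<s<a\}$ can only switch down. Since $\mu(Q_s)\le Ms^2$, relays of mass at least $Ms^2$ must switch in these two strips.

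By (5), the mass switched in the strips during all these blocks is at most $Ms\int_s^1(1+N(\sigma))\,d\sigma$. Therefore
$$K_y(2Ms^2)\le N(s)+\frac1s\int_s^1\bigl(1+N(\sigma)\bigr)\,d\sigma .$$
Multiply by $ps^{p-1}$ and integrate over $(0,1)$. Substituting $h=2Ms^2$ on the left and exchanging the integrals on the right, as in Hardy's inequality, we obtain
$$\frac p2(2M)^{-p/2}J_p(y)\le E_p+\frac{1+E_p}{p-1}.$$
This is (4). $\square$

The bound tolerates tracking errors. If each error is at most a quarter of the least nonzero distance between set-points, then $K_y(h/2)\ge K_r(h)$. In that case $J_p(y)\ge2^{-p/2}J_p(r)$.

## IV. Nested reset method

We call $Q_s$ *isolated* if $S$ contains $\{a<s<b\}$ and is disjoint from $\{b<s<a\}$. Pulses of size at most $s$ then change $S$ only inside $Q_s$. They preserve both the isolation and the *base value* $\ell=\mu(S\setminus Q_s)$. In particular, the pulse $-s$ is a complete reset of $Q_s$.

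An isolated square *admits* a value $z$ if
$$\ell+\delta ms^2\le z\le\ell+\mu(Q_s)-\delta ms^2 .\tag{6}$$
The square $Q_1$ is always isolated and admits every set-point. Put
$$\gamma=\frac{\delta m}{M},\qquad q=\frac2\gamma,\qquad \nu_0=\Bigl\lceil\log_2\frac{8q^2M}{m}\Bigr\rceil .$$
A *trial* consists of at most three pulses followed by one remnant reading. A fixed number of trials suffices to pass to a smaller square.

**Proposition IV.1.** *Suppose that $Q_s$ is isolated and admits $z$, and let $s'=s/q$. Using $\nu_0$ trials with pulses of size at most $s$, and knowing only $m,M,\delta$, one can isolate $Q_{s'}$ so that it admits every $z'$ with $|z'-z|\le ms'^2/8$.*

*Proof.* For $A\in[s',s]$, apply the pulses $-s,+A,-s'$. They leave $S\cap Q_s=(0,A)\times(s',s)$, whatever trials came before. Hence $Q_{s'}$ is isolated, and its base value is the remnant that we read:
$$\psi(A)=\ell+\mu\bigl((0,A)\times(s',s)\bigr).$$
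The function $\psi$ is increasing and $Ms$-Lipschitz. Since $Mss'=\delta ms^2/2$, we have
$$\psi(s')\le\ell+\tfrac12\delta ms^2,\qquad \psi(s)\ge\ell+\mu(Q_s)-\tfrac12\delta ms^2 .$$
As $s'^2\le\delta s^2$, condition (6) places $z-ms'^2/2$ between $\psi(s')$ and $\psi(s)$.

We search for this value by bisection. After $\nu_0$ trials, the error is at most $Ms^22^{-\nu_0}\le ms'^2/8$. For the resulting base value $\ell'$ and every $z'$ as in the statement,
$$\tfrac14ms'^2\le z'-\ell'\le\tfrac34ms'^2 .$$
This gives (6) for $Q_{s'}$, because $\delta\le1/4$ and $\mu(Q_{s'})\ge ms'^2$. $\square$

Inside an isolated square, we can run the iteration of [7] with a smaller reset.

**Proposition IV.2.** *Suppose that $Q_s$ is isolated and admits $z$, and let $0<\varepsilon<1/4$. Then at most $\nu$ trials $(-s,+A)$ with $0\le A\le s$ bring the remnant to $z$ as follows.*

*(a) If $w$ is known, $z$ is reached exactly with $\nu=1$.*

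*(b) Bisection reaches $z$ within $\varepsilon$ with $\nu=\lceil\log_2(M/\varepsilon)\rceil$.*

*(c) If the density in (2) is $\Lambda$-Lipschitz and $\Lambda s\le2m\gamma$, the secant method reaches $z$ within $\varepsilon$ with $\nu=\log_\varphi\ln(1/\varepsilon)+O(1)$, where $\varphi=(1+\sqrt5)/2$.*

*Proof.* A trial leaves the remnant $\rho(A)=\ell+\mu((0,A)\times(0,s))$, whose slopes lie in $[ms,Ms]$. By (6), the solution $A_*$ of $\rho(A_*)=z$ lies in $[\gamma s,(1-\gamma)s]$. This proves (a) and (b).

For (c), start from $A_0=0$ and $A_1=s$, and stop if $A_*$ is hit. The classical error identity, written with divided differences, is
$$A_{i+1}-A_*=(A_i-A_*)(A_{i-1}-A_*)\frac{\rho[A_{i-1},A_i,A_*]}{\rho[A_{i-1},A_i]} .$$
Since $\rho'$ is $\Lambda s$-Lipschitz, the quotient has modulus at most $\Lambda/(2m)$. Hence $x_i=|A_i-A_*|/s$ satisfies $x_{i+1}\le\gamma x_ix_{i-1}$.

By induction, $x_i\le\gamma$ for $i\ge2$, so the iterates stay in $[0,s]$. Consecutive iterates are distinct, because $x_{i+1}<x_i$ for $i\ge1$. Finally, $\gamma x_i\le\gamma^{F_i}$, where $F_i$ are the Fibonacci numbers with $F_0=F_1=1$. The remnant error is at most $Mx_i$, which gives the stated $\nu$. $\square$

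We now combine these two operations. Put $s_j=q^{-j}$ and $h_j=ms_j^2/8$. Choose one of the solvers (a)–(c), and let $D\ge1$ be the least integer with $q^D\ge\nu$. For solver (c), we also require $\Lambda q^{-D}\le2m\gamma$.

The controller keeps a stack of isolated squares $Q_{s_0},\dots,Q_{s_d}$, called *levels*. Each level $j\ge1$ has a stored centre $c_j$. Initially $d=0$. Round $t$ has three steps.

- **S1.** If $|r_t-c_i|>h_i$ for some level $i\ge1$, discard the first such level and all deeper ones. This takes no pulses.
- **S2.** Create $D$ further levels, each with centre $r_t$, by Proposition IV.1.
- **S3.** Run the solver for $r_t$ in the deepest level.

**Theorem IV.3.** *Assume (2) and let $r\in[\delta,1-\delta]^n$. The causal controller S1–S3 tracks $r$ exactly with solver (a). It tracks $r$ within $\varepsilon$ with solver (b), and with solver (c) if the density is $\Lambda$-Lipschitz. It uses at most $\nu+\nu_0D$ trials per round. For every $p\ge1$, its cost satisfies $E_p\lesssim1+J_p(r)$, uniformly in $n$, $r$ and $\varepsilon$. Consequently, for every $p>1$,*
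$$E_p\ \lesssim\ E_p^*(r)\ \asymp\ 1+J_p(r).\tag{7}$$

*Proof.* While level $i$ is on the stack, every pulse has size at most $s_i$. The level therefore stays isolated and keeps its base value. By Proposition IV.1, each level that survives S1 or is created in S2 admits $r_t$. Thus all steps are well defined, and Proposition IV.2 gives the accuracy.

Say that level $i$ *fails* in round $t$ if it is on the stack at the start of that round and $|r_t-c_i|>h_i$. Pair each failure with the round in which that copy of the level was created. For fixed $i$, these pairs are ordered as in the definition of $K_r$. Hence level $i$ fails at most $K_r(h_i)$ times.

Level $j$ is discarded only when some level $i\le j$ fails. The number $\pi_j$ of times that it is created therefore satisfies
$$\pi_j\le1+\sum_{i=1}^jK_r(h_i).\tag{8}$$
Each creation costs at most $3\nu_0s_{j-1}^p$. For every $p>0$, summing the geometric series gives
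$$\sum_{j\ge1}\pi_js_{j-1}^p\ \lesssim\ 1+\sum_{i\ge1}s_i^pK_r(h_i)\ \lesssim\ 1+J_p(r).\tag{9}$$
The last step uses $K_r(h)\ge K_r(h_i)$ on $[h_{i+1},h_i]$.

If S1 leaves depth $j$ and $p\ge1$, then S3 costs at most $2\nu s_{j+D}^p\le2s_j^p$. We charge this to the creation of level $j+1$ in the same round. Hence $E_p$ is at most $3\nu_0+2$ times the left side of (9).

Solver (a) now gives $E_p^*(r)\lesssim1+J_p(r)$. For $p>1$, the reverse inequality follows from (3) and (4). $\square$

The controller does not depend on $p$. With solver (c) and fixed $\Lambda$, it takes $(1+o(1))\log_\varphi\ln(1/\varepsilon)$ readings per set-point at most, as $\varepsilon\to0$, and it needs no initial guess. Its cost stays bounded in this limit, whereas each additional iteration in [7] costs at least $1$.

Combining (7) with Proposition III.1, every monotone reference satisfies
$$E_2^*(r)\ \asymp\ 1+\sum_t\Delta_t\ln\frac1{\Delta_t}.\tag{10}$$

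The same controller also minimizes the hysteresis loss up to a constant factor. Let $\omega(\alpha,\beta)$ be the number of switches of a relay, and let $T=\{-1\le\beta\le\alpha\le1\}$. Define
$$W=\iint_T(\alpha-\beta)\,w\,\omega\;d\alpha\,d\beta ,$$
so that a complete cycle of a relay contributes its weighted loop area.

**Proposition IV.4.** *Assume in addition that $0\le2w\le M$ on $T$. Every input that tracks $r$ exactly has $W\gtrsim1+J_3(r)$, and the controller S1–S3 has $W\lesssim1+J_3(r)$.*

*Proof.* A change of remnant by at least $2Ms^2$ switches a mass of at least $Ms^2$ outside $Q_s$. Hence
$$Ms^2K_r(2Ms^2)\le\int_{Q_1\setminus Q_s}\omega\,d\mu .$$
Integration over $s\in(0,1)$ gives $J_3(r)\lesssim\int\max(a,b)\,\omega\,d\mu\le2W$. Reaching $r_1$ switches a mass of at least $\delta/2$ outside $Q_s$ for $s^2=\delta/(2M)$, so also $W\gtrsim1$.

Conversely, a complete cycle of a relay requires a pulse of size greater than $\max(|\alpha|,|\beta|)$. Thus $\omega\le1+2N(\max(|\alpha|,|\beta|))$, and
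$$W\lesssim\int_0^1s^2(1+N(s))\,ds\lesssim1+E_3 .$$
Theorem IV.3 completes the proof. $\square$

## V. Examples and limitations

### A. A ramp with few reset amplitudes

Consider the ramp $r_t=\frac14+\frac t{2n}$, $1\le t\le n$, with $n\ge2$. By (10), $E_2^*(r)\asymp\log n$. Applying [7] to each set-point costs at least $n$. The next result shows what can be gained from a fixed number of reset amplitudes.

**Theorem V.1.** *Fix $k\ge0$ and assume (2). Among inputs that track the ramp exactly and whose negative pulses take at most $k$ distinct amplitudes, the infimum of $E_2$ is of order $n^{1/(2k+1)}$. The amplitudes may depend on $n$ and $w$, and the constants may depend on $k$.*

*Proof. Lower bound.* Let $e_t$ be the cost of round $t$, and put $E=\sum e_t$. Choose $t\in\{1,\dots,n\}$ minimizing $e_1+\dots+e_t-tE/n$. This expression vanishes at both $0$ and $n$, so
$$e_\tau+\dots+e_t\le(t-\tau+1)E/n\qquad(1\le\tau\le t).\tag{11}$$

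By (1), the row of $S$ at height $b$ is an interval $(0,f(b))$. Its *front* $f(b)$ is the largest positive amplitude since the last negative pulse of size greater than $b$, or since the start if there was no such pulse. We set $f(b)=0$ if no positive pulse has occurred since then.

After round $t$, the front is therefore a step function with values $a_0<\dots<a_{k'}$ and jumps at $b_1<\dots<b_{k'}$, where $k'\le k$. Round $t$ raises the remnant, so it raises the front of some row. That front is an amplitude used in round $t$ and is at least $a_0$. Hence $a_0^2\le E/n$.

For $i\ge1$, the front $a_i$ was set by a pulse in some round $\tau\le t$. No later positive pulse exceeds $a_i$, and the largest later negative pulse has size $b_i$. The rows above $b_i$ have not changed since that pulse, so
$$\frac{t-\tau}{2n}=r_t-r_\tau\le\mu(S\cap\{b<b_i\})\le Ma_{i-1}b_i .$$
By (11), $a_i^2+b_i^2\le2MEa_{i-1}b_i+E/n$. Completing the square in $b_i$ gives
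$$a_i^2\le M^2E^2a_{i-1}^2+E/n .$$
Since $r_t\ge1/4$, we have $a_{k'}\ge1/(4M)$, and in particular $E\gtrsim1$. Iterating the inequality yields $1\lesssim E^{2k+1}/n$.

*Upper bound.* One positive pulse per round costs at most $n$. This covers $k=0$ and all bounded $n$. Otherwise, put $\eta=n^{-1/(2k+1)}$ and assume that $M\eta\le1/8$. Let $B_0=1$, $B_{k+1}=0$, and $B_j=\eta^{j-1}/(8M)$ for $1\le j\le k$.

For $0\le j\le k$, we give the band $B_{j+1}<b<B_j$ a front $f_j\in[\eta^{j+1},\eta^j]$. Let $C_j$ be the mass swept as $f_j$ crosses this interval. Then $C_0\ge3/4$, and $C_j\asymp\eta^{2j-1}$ for $j\ge1$. With all fronts at their lower ends, the remnant is some $y_*\le1/8$.

Expand $r_t-y_*=z_0+\dots+z_k$ greedily. For $j<k$, take $z_j$ to be the largest multiple of $C_{j+1}$ not exceeding what remains, and let $z_k$ be the rest. Then $0\le z_j\le C_j$, so $z_j$ determines a front $f_j$.

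The vector $(z_0,\dots,z_k)$ increases lexicographically with $t$. Let $j$ be its first changed index, with $j=0$ in the first round. The pulses
$$+f_j,\ -B_{j+1},\ +f_{j+1},\ \dots,\ -B_k,\ +f_k$$
set the new fronts at cost $O(\eta^{2j})$.

For $j<k$, this case occurs at most $\prod_{i\le j}(1+C_i/C_{i+1})\lesssim\eta^{-2j-1}$ times, since the product bounds the number of prefixes $(z_0,\dots,z_j)$. For $j=k$, it occurs at most $n=\eta^{-2k-1}$ times. The total cost is therefore $O(1/\eta)$. $\square$

Thus a single reset amplitude, used optimally, lowers the cost from order $n$ to order $n^{1/3}$ and no further.

### B. The endpoint $p=1$

The formula in (7) fails at $p=1$, by a factor of order $\sqrt{\log n}$ in the worst case.

**Proposition V.2.** *For $n\ge2$, every reference satisfies $J_1(r)\lesssim\sqrt{\log n}\,E_1^*(r)$. Some increasing reference has $E_1^*(r)\asymp1$ and $J_1(r)\asymp\sqrt{\log n}$.*

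*Proof.* Take an input that tracks $r$ exactly. Let $A_t$ be the maximum of $1/n$ and the pulse sizes in round $t+1$. If the remnant rises in that round, relays of mass at least $\Delta_t$ switch up, and they have $\max(a,1/n)\le A_t$. If it falls, the same holds for downward switches with $b$ in place of $a$.

Since $\int_0^1da/\max(a,1/n)=1+\ln n$, the count (5) gives
$$\sum_t\Delta_t/A_t\le M(1+\ln n)(1+E_1).$$
Also $\sum_tA_t\le1+E_1$. The Cauchy–Schwarz inequality, Proposition III.1 and (3) prove the first claim.

For the second, take $r_1=1/2$ and $\Delta_t=c/(n-t)^2$, where $c=1/(8+8\ln n)$. Then $r_n\le3/4$ and $\sum_t\sqrt{\Delta_t}\asymp\sqrt{\log n}$.

Reach $r_1$ by the pulses $+1,-B$, where necessarily $B\ge1/(2M)$. Each later set-point then takes one positive pulse of amplitude at most $(r_t-r_1)/(mB)$. The total cost is bounded, because $\sum_t(r_t-r_1)=\sum_t(n-t)\Delta_t\le1/8$. $\square$

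In particular, for $p=1$ the controller S1–S3 is within a factor $O(\sqrt{\log n})$ of the optimum.

### C. The price of causality for $p<1$

For $p<1$, advance knowledge of the reference helps by an unbounded factor. We first show how it can be used to serve set-points in batches.

**Proposition V.3.** *Let $0<p<1$ and let $r$ be a strictly increasing reference. Split its increments into consecutive batches, where batch $i$ has $n_i$ increments with sum $H_i$. If $n_i^{1/p}H_i\le\delta m$ for all $i$, then*
$$E_p^*(r)\lesssim1+\sum_i(n_iH_i^p)^{1/2}.$$

*Proof.* Put $\sigma_i=(n_i^{1/p}H_i)^{1/2}$, so that the claimed sum is $\sum\sigma_i^p$. Let $j_i$ be the largest $j$ with $\delta ms_j^2\ge\sigma_i^2$. Then $s:=s_{j_i}\asymp\sigma_i$.

Let $z_i$ be the set-point from which batch $i$ starts. Apply S1 for $z_i$. Then discard levels, or create levels with centre $z_i$, until the depth is $j_i$. The square $Q_s$ now admits $z_i$.

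Apply $+s$ and then $-B$, with $B\le s$ chosen to leave the remnant $z_i$. For $i=1$, this completes the first round. By (6), the emptied rectangle $(0,s)\times(0,B)$ has mass at least $\delta ms^2\ge H_i$, and hence $B\ge\gamma s$.

Each set-point of the batch is now reached by one positive pulse of amplitude at most $\min(s,H_i/(m\gamma s))$. Together with $+s$ and $-B$, these pulses cost
$$O\bigl(s^p+n_i(H_i/s)^p\bigr)=O(\sigma_i^p).$$

It remains to pay for creating levels. The count (8) holds for the sequence $z=(z_i)$, with the extra term $\#\{i:j_i<j\}$ for the additional discards. This term adds $O(\sum_i\sigma_i^p)$ to (9). Finally, Proposition III.1 gives $J_p(z)\lesssim\sum_iH_i^{p/2}\le\sum_i\sigma_i^p$. $\square$

**Theorem V.4.** *Assume (2), and let $0<p<1$ and $n$ be sufficiently large. For every deterministic causal controller that tracks exactly, even one that knows $w$ and $n$, there is an increasing $r\in[\frac12,\frac34]^n$ on which*
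$$E_p\gtrsim\sqrt{\log n}\;E_p^*(r).$$

*Proof.* We always place the next set-point just beyond the reach of small positive pulses. Put $\theta=1/(8Mn)$ and $r_1=1/2$. If $S$ is the state after round $t$, set
$$G_t=\mu(\{a<\theta\}\setminus S),\qquad r_{t+1}=r_t+G_t+\theta^2 .$$
Each increment is at most $2M\theta=1/(4n)$, so $r_n\le3/4$.

Every round must contain a positive pulse greater than $\theta$. Let $B_t$ be the largest size of a negative pulse after the last such pulse in round $t$, or $0$ if there is none. Then $G_t\le M\theta B_t$.

Put $x_t=\Delta_t/\theta^2\ge1$. It follows that $(\theta x_t)^p\le\theta^p+M^pB_t^p$, which is at most $M^p$ times the cost of round $t$. With $Z=\sum_tx_t^p\ge n-1$, we obtain
$$E_p\gtrsim\theta^pZ\gtrsim n^{1-p}.\tag{12}$$

We now choose batches in hindsight. Let $L$ be a power of two in $[n^{p/4},n^{p/2}]$. Make each increment with $x_t>L$ a batch of its own. Split each remaining run of increments into *short* batches, closing one when its $x_t$ sum to at least $L$ or when the run ends.

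A short batch has $n_i\le2L$ and $H_i\le2L\theta^2$. Thus $n_i^{1/p}H_i=O(1/n)$ for all batches, and Proposition V.3 applies. The number of short batches is at most
$$X(L)=1+\sum_t\min(1,x_t/L).$$

Because $0<p<1$, the sum of $L^p\min(1,x/L)$ over all powers of two is $O(x^p)$. There are of order $\log n$ choices of $L$, so one of them satisfies
$$L^pX(L)\lesssim L^p+Z/\log n\lesssim Z/\log n .$$
For this $L$, Proposition V.3 and the Cauchy–Schwarz inequality give
$$E_p^*(r)\lesssim1+\theta^p\Bigl(\sum_{x_t>L}x_t^{p/2}+\sqrt{nL^pX(L)}\Bigr)\lesssim1+\theta^pZ\Bigl(L^{-p/2}+\frac1{\sqrt{\log n}}\Bigr).$$
By (12) and $L\ge n^{p/4}$, the right side is $O(E_p/\sqrt{\log n})$. $\square$

## VI. Conclusions

For weights between two positive constants and set-points away from saturation, we determined the least cost of remnant tracking up to a constant factor for every $p>1$. A single causal controller with nested resets attains it for all these $p$. For $p=2$, no fixed number of negative amplitudes suffices. For $p<1$, no deterministic causal controller that tracks exactly achieves a constant factor.

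We have not decided whether some other causal controller achieves a constant factor at $p=1$, nor whether the factor in Theorem V.4 is sharp. The constants have not been optimized, and the constructions assume a continuum of relays, exact amplitudes and noise-free readings.
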